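# Beyond the Markov Chain: The Causal Structures for Which Shannon Inequalities Are Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data processing and monogamy inequalities of a Markov chain come from a general recipe: combine Shannon's inequalities with the independences of a causal structure, and eliminate what is not observed. We determine when this recipe finds every linear inequality obeyed by the joint entropies of the observed variables. The answer covers all finite directed acyclic graphs with finite-valued classical variables, any number of which may be hidden. After a standard normalization of the hidden nodes, the recipe is complete exactly when each connected component is a core of at most three observed nodes, other than the triangle network, with suitably oriented paths attached, or belongs to one exceptional family. For these normalized structures we give the entropy cone explicitly and show that quantum or post-quantum sources do not enlarge it. For every other structure we exhibit a valid inequality that the recipe misses.

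## I. Introduction

A causal hypothesis restricts the entropies of the variables it describes. The most familiar case is a Markov chain $X_1\to\cdots\to X_n$, along which the mutual informations $I_{i,j}=I(X_i:X_j)$ obey data processing. Capela, Céleri, Modi and Chaves [1] asked what else Markovianity implies, and obtained monogamy inequalities such as

$$I_{1,4}+I_{2,3}\ge I_{1,3}+I_{2,4}. \tag{1}$$

They also related violations of (1) to additional causal arrows.

Their method applies to any causal structure [2,3]. One writes down Shannon's inequalities, adds the conditional independences of the graph, and eliminates the unobserved entropies. Every inequality obtained in this way is valid. However, entropies also obey non-Shannon inequalities [4], so the list may be incomplete. For which causal structures does the method find everything?

For Markov chains it does, by the work of Kawabata and Yeung [5,6]. Weilenmann and Colbeck proved the same for line-like networks [7] and for three small structures, including the instrumental scenario [8]. They also showed that it fails for the triangle network and for a list of other six-node structures [8]. The corresponding question for undirected graphs was recently settled [9]: the connected Markov random fields described by Shannon inequalities are the trees with at most three leaves, the cycles, and the triangles with paths attached. That theorem covers the fully observed causal structures that are equivalent to an undirected model, but not general colliders or hidden common causes.

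Here we answer the question for all causal structures. The answer differs from the undirected one. A cycle through four or more observed nodes always destroys completeness, the directions of the arrows matter, and there is an exceptional family. When the method is complete we find its output without any elimination. When it is not, we find an inequality that it misses.

Section II defines the entropy cones. Section III states the classification and gives examples. Sections IV and V describe its two halves, and Sec. VI discusses its scope. The proofs are in the Appendix.

## II. Entropy cones and causal structures

A *polymatroid* is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$, that is, a solution of Shannon's inequalities. We call $h(S)$ the rank of $S$, write unions by juxtaposition, and define $h(S|T)$ and $I(S:T|W)$ as for entropies.

A *causal structure* $G$ is a finite directed acyclic graph with node set $N$. A subset $O$ of the nodes is observed and the others are hidden. A *classical model* assigns finite-valued variables to the nodes, with a joint distribution that factorizes along $G$. Let $\Gamma^*(G)$ be the closed convex cone generated by the vectors $(H(S))_{S\subseteq O}$ of all classical models.

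Every polymatroid on $N$ satisfies, by the chain rule,

$$h(N)\le\sum_{v\in N}h(v\,|\,\mathrm{pa}(v)), \tag{2}$$

where $\mathrm{pa}(v)$ is the set of parents of $v$. We call $h$ *Markov* for $G$ if equality holds. This is equivalent to $I(S:T|W)=0$ whenever $W$ d-separates $S$ from $T$ [10]. Let $\Gamma(G)$ consist of the restrictions to $O$ of the Markov polymatroids. It is the cone computed by the method of Sec. I, and it contains $\Gamma^*(G)$.

Following the terminology of [9], we call $G$ *Shannon-tight* if $\Gamma^*(G)=\Gamma(G)$. Equivalently, the method finds every valid linear inequality for the observed entropies.

The hidden nodes can be simplified [11]. Going through them in topological order, draw arrows from the parents of each one to its children and delete its incoming arrows. Then delete the hidden nodes with fewer than two children. The result is the *normal form* of $G$, and it has the same two cones (Appendix A). Its hidden nodes are parentless, and we call them *sources*. All structures below are in normal form unless stated otherwise.

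For observed nodes, write $u\leftrightarrow v$ if they share a source. We say that $u$ *sends an arrowhead* to $v$ if $u\to v$ or $u\leftrightarrow v$. Two observed nodes are *linked* if one sends an arrowhead to the other. The links form a simple graph on $O$, the *skeleton*, and connectedness refers to this graph.

A *ring* consists of $k\ge3$ observed nodes in cyclic order, with no arrows among them and with sources that feed exactly the consecutive pairs. Sources with the same children are regarded as one. The ring with $k=3$ is the *triangle network*.

## III. Causal structures described by Shannon inequalities

A *tail* at $v_0$ is a path $v_0,v_1,\dots,v_n$ in the skeleton such that $v_1,\dots,v_n$ have no other links. For $i<n$, the neighbors of $v_i$ fall on two sides: $v_{i+1}$, and all the others. The node $v_i$ is *mixed* if it has a child and receives arrowheads from both sides. The tail is *plain* if none of $v_0,\dots,v_{n-1}$ is mixed.

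**Definition.** A connected structure is *tame* if it belongs to one of two families.

**(A)** It consists of a connected *core* with at most three observed nodes, other than the triangle network, and at most one plain tail at each core node.

**(B)** Its core is

$$J:\qquad z\to x\to y,\qquad x\leftarrow u\to y, \tag{3}$$

and it has at most one tail, which is plain and attached at $z$. The arrow $z\to x$, and at most one of the two arrows leaving $u$, may each be replaced or accompanied by a source feeding its two ends.

**Theorem 1.** *A causal structure is Shannon-tight if and only if every connected component of its normal form is tame.*

### Examples

**Processes with memory.** Add forward arrows to a fully observed chain $X_1\to\cdots\to X_n$. One arrow $X_{i-1}\to X_{i+1}$ gives a three-node core with plain tails. A longer arrow creates a cycle with at least four nodes, and two short arrows create two triangles. Thus the structure is Shannon-tight exactly when there is at most one extra arrow and it skips a single time step.

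**A hidden memory.** Instead, let $X_i$ and $X_{i+1}$ share one source, with $i>1$. The result is tame. By Theorem 2 below, its cone is cut out by Shannon's inequalities, the observed independences, and
$$I(X_1\cdots X_{i-1}:X_i\cdots X_n)\le H(X_i).$$

**Bell scenarios and star networks.** The Bell scenario with one source and an independent setting for each party is Shannon-tight for up to three parties, and not for more. The same threshold holds for the number of branches of a star network.

**Dependence on the arrows.** The structure $J$ is Shannon-tight, and stays so when a parent is added to $z$. It ceases to be so when a child is added to $y$ or to $u$. If the arrow $z\to x$ is reversed, both children can be added.

## IV. The entropy cone of a tame structure

Two cores in family (A) carry a constraint beyond their independences. In both, the skeleton of the core is a path $\ell,m,r$, the node $\ell$ sends an arrowhead to $m$, and both $m\to r$ and $m\leftrightarrow r$ hold. Let $L$ and $R$ denote $\ell$ and $r$ together with their tails. The *bottleneck inequality* of the core is

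$$
\begin{aligned}
I(L:mR)&\le h(m)&&\text{if $\ell$ is not a child of $m$},\\
I(L:R|m)&\le h(m)&&\text{if $\ell$ is a child of $m$}.
\end{aligned}\tag{4}
$$

The first is the entropic instrumental inequality. Inequalities of these forms are known [3,12,13].

Let $\Delta(G)$ be the cone of polymatroids on $O$ that satisfy the d-separation relations among observed nodes and, if the core has one, the bottleneck inequality.

**Theorem 2.** *If $G$ is tame, then $\Gamma^*(G)=\Gamma(G)=\Delta(G)$. This cone is generated by models whose observed variables are linear functions of a uniform random vector over a finite field. It does not grow if the sources are quantum, or belong to any generalized probabilistic theory in the sense of [12].*

The last statement extends the result of [7] from line-like networks to all Shannon-tight structures in normal form. For instance, no linear inequality for the observed joint entropies detects nonclassicality in the three-party Bell scenario or the three-branch star.

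The proof compresses each tail into a nested sequence of variables, and then represents three such sequences by subspaces. The monogamy inequality drives this step. For a Markov chain, the gap in (1) equals $I(X_2:X_3|X_1X_4)$. Gaps of the same form count the basis vectors available at each stage of the construction, and their nonnegativity lets it continue.

## V. Constraints beyond Shannon inequalities

Define

$$
\begin{aligned}
\mathcal T(a,b,c|W)&=2I(a:b|cW)+I(a:c|bW)+I(b:c|aW)-I(a:b|W),\\
\mathcal Z(a,b,c,d|W)&=\mathcal T(a,b,c|W)+I(a:b|dW)+I(c:d|W).
\end{aligned}
$$

The Zhang–Yeung inequality [4], averaged over the values of $W$, states that $\mathcal Z\ge0$ for all finite-valued random variables.

**Theorem 3.** *Let $G$ be connected and not tame. Then some inequality $\mathcal Z(a,b,c,d|W)\ge0$ or $\mathcal T(a,b,c|W)\ge0$ holds for all classical models of $G$ and is violated by a vector of $\Gamma(G)$. Here the arguments are distinct observed nodes and $W$ is a set of other observed nodes.*

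The proof constructs violating polymatroids on trees with four leaves, on cycles, and on seven small patterns. It then shows that a structure avoiding all of these is tame.

Different components of a structure are independent, both in a classical model and in a Markov polymatroid. Theorems 2 and 3 therefore imply Theorem 1.

## VI. Discussion

Whether the entropic method is complete can be read from the graph, without running the elimination. When it is complete, it remains so for any smaller collection of observed entropies, including the pairwise data studied in [1]. In that case, however, it cannot distinguish classical from nonclassical sources. When it is incomplete, one application of the Zhang–Yeung inequality already improves it.

The classification concerns linear inequalities for the full vector of observed joint entropies. A structure that is not tame may still be described by Shannon inequalities after projection onto pairwise entropies. We have also not determined the cones of such structures, or treated entropies conditioned on particular outcomes.

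## Appendix

### A. Extensions of polymatroids and the normal form

We often define a polymatroid on the nodes of a graph by letting each node *hold* some elements of another polymatroid. The rank of a set of nodes is the rank of everything they hold. To verify the Markov condition, it suffices to show that the sum in (2) is at most the total rank held.

We use three ways of extending a polymatroid $h$ on a set $E$.

**Generic element** [14]. For $S\subseteq E$ and $0\le\rho\le h(S)$, a new element $n$ can be adjoined with
$$h(Tn)=\min\{h(T)+\rho,\ h(TS)\}.$$
We call it generic of rank $\rho$ in $S$.

**Prescribed quotient.** Let $h'$ be a polymatroid on $E$ such that $h-h'$ is nondecreasing, and put $\rho=h(E)-h'(E)$. Then $h(Tn)=h'(T)+\rho$ defines an extension with $h(\cdot|n)=h'$. Indeed, $h(n|T)=\rho-(h-h')(T)$ is nonnegative and nonincreasing in $T$.

**One-time pad.** For $t\subseteq E$, adjoin a *key* $k$ of rank $h(t)$ independent of $E$. Then adjoin a *cipher* $t\oplus k$, generic of rank $h(t)$ in $tk$. By the formula above, the cipher is independent of $E$, and any two of $t$, $k$ and $t\oplus k$ determine the third.

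We now check that passing to the normal form preserves both cones. Let $\lambda$ be a hidden node with parent set $P$. In a classical model, $\lambda$ is a function of $P$ and of independent finite noise. The noise can be placed at $\lambda$ and the function evaluated by its children. In the other direction, $\lambda$ can forward $P$.

For a Markov polymatroid, place at $\lambda$ a generic element $n$ of rank $h(\lambda|P)$ in $\lambda P$. The sets $nP$ and $\lambda P$ determine each other. Hence the total rank is unchanged, and no term of (2) increases in the new graph. In the other direction, let $\lambda$ hold $nP$.

Finally, a source with at most one child is private noise. Deleting it changes neither the observed distributions nor the d-separations among the other nodes, and it can be restored with rank zero.

### B. Representation of three flags

Write $s\le t$ if $h(s|t)=0$. A *flag* is a sequence of elements increasing in this order. A polymatroid is *representable* if it is the dimension function of the sums of a family of subspaces of a rational vector space.

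The next lemma is the polymatroid form of the realizability of three-dimensional permutation arrays, due to Shapiro, Shapiro and Vainshtein and to Eriksson and Linusson (see [15]). We include a proof.

**Lemma 1.** *An integer polymatroid whose ground set is a union of three flags is representable.*

*Proof.* Denote the flags by $(x_i)_{i=0}^p$, $(y_j)_{j=0}^q$ and $(z_k)_{k\ge0}$. We may assume that $x_0,y_0,z_0$ have rank zero and that $x_p,y_q$ both stand for the whole ground set. Inserting elements $z_{k-1}n$, with $n$ generic of rank one in $z_k$, and removing repetitions, we may also assume $h(z_k)=k$. Put

$$\mu_k(i,j)=I(x_i:y_j|x_{i-1}y_{j-1}z_k)\ge0 .$$

Take a space with $\mu_0(i,j)$ basis vectors of *type* $(i,j)$ for all $i,j\ge1$. Let $X_i$ be spanned by those with first index at most $i$, and $Y_j$ by those with second index at most $j$. The codimension of $X_i+Y_j$ is
$$\sum_{i'>i,\ j'>j}\mu_0(i',j')=h(x_p)-h(x_iy_j).$$
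Thus the first two flags are represented. Set $Z_0=0$.

Suppose $Z_{k-1}$ has been found with $\dim(X_i+Y_j+Z_{k-1})=h(x_iy_jz_{k-1})$ for all $i,j$. Any two flags of subspaces have a common adapted basis. Choose one for the images of $(X_i)$ and $(Y_j)$ modulo $Z_{k-1}$. By the dimension formula, it has $\mu_{k-1}(i,j)$ vectors of type $(i,j)$.

The set $D=\{(i,j):h(z_k|x_iy_jz_{k-1})=1\}$ is closed downward, and its members have $i<p$ and $j<q$. If $(i,j)$ is maximal in $D$, then
$$\mu_{k-1}(i+1,j+1)=\mu_k(i+1,j+1)+1\ge1 .$$
For each maximal $(i,j)$, pick a basis vector of type $(i+1,j+1)$. The sum of these vectors lies outside the image of $X_i+Y_j$ exactly when $(i,j)\in D$. Adding a lift of this sum to $Z_{k-1}$ gives the required $Z_k$. ∎

### C. Representation of tame structures

**Lemma 2.** *Let $h$ be an integer polymatroid on a set $E$, an element $v$, and a flag $w_1\le\cdots\le w_n$. Suppose that $I(w_n:E|v)=0$ or $I(w_n:E)=0$. Then there is an integer polymatroid $h'$ on $E$ and one flag whose representability implies that of $h$. It agrees with $h$ on $E$, and the top of its flag has the same joint ranks with subsets of $E$ as $v$ in the first case, or $vw_n$ in the second.*

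*Proof.* Put $w_0=\emptyset$. In the first case define
$$h'(Tw_j)=h(Tw_j)-h(w_j|v),\qquad T\subseteq Ev,$$
where a set containing several $w_j$ is evaluated using the largest. The subtracted term depends only on $j$, so submodularity in $(T,j)$ is preserved. Monotonicity in $j$ follows from
$$h(w_j|w_{j-1}T)\ge h(w_j|w_{j-1}Ev)=h(w_j|v)-h(w_{j-1}|v).$$
Thus $h'$ is a polymatroid, and in it $w_1\le\cdots\le w_n\le v$. The difference $h-h'$ is the rank function of a single flag, so a direct sum represents $h$.

In the second case let $h'$ be induced by $h$ on $E$ and the flag $v\le vw_1\le\cdots\le vw_n$. Take a representation, with flag $V_0\subseteq\cdots\subseteq V_n$, and let $M$ be the span of $E$. Starting from $W_0=0$, obtain $W_j$ by adding $h(w_j|w_{j-1})$ generic vectors of $V_j$ to $W_{j-1}$.

This number is at least $\dim V_j/V_{j-1}$, so $V_0+W_j=V_j$ by induction. Moreover, $V_j$ has dimension $h(vw_j|E)\ge h(w_j)$ modulo $M$, so the chosen vectors are independent modulo $M$. Assigning $V_0$ to $v$ and $W_j$ to $w_j$ represents $h$. ∎

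**Lemma 3.** *If $G$ is tame, every integer vector of $\Delta(G)$ is representable.*

*Proof.* Let $v_i$ be a node of a plain tail. If it has no child, the nodes beyond it are d-separated from the remaining nodes by the empty set. Otherwise they are d-separated by $v_i$. We may therefore apply Lemma 2 repeatedly, from the end of each tail to the core. The top of each new flag behaves as a subset of the nodes it replaces, so the remaining independences persist. In family (A) we reach at most three flags, and Lemma 1 applies.

In family (B) we reach $x,y,u$ and one flag, whose top $z$ satisfies $I(z:u)=I(z:y|xu)=0$. By Lemma 1, represent this flag together with the flags $x\le xu$ and $y\le yu$. Call the corresponding subspaces $Z$, $X\subseteq X'$ and $Y\subseteq Y'$, and put $K=X'\cap Y'$. Then
$$\dim K=h(u)+I(x:y|u),$$
$$\dim(K\cap Z)\le I(z:yu)=I(z:y|u)\le I(x:y|u).$$
Since $X'\subseteq X+Y'$, the modular law gives $X+K=X'$. Likewise $Y+K=Y'$.

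A generic subspace $U\subseteq K$ of dimension $h(u)$ therefore satisfies $X+U=X'$, $Y+U=Y'$ and $U\cap Z=0$. These relations give the correct rank to every set containing $u$. ∎

### D. Proof of Theorem 2

**The constraints are necessary.** We first derive (4) for a Markov polymatroid. Let $\lambda$ denote the sources shared by $m$ and $r$. In the first case of (4), d-separation gives $I(L:\lambda)=I(L:R|m\lambda)=0$, and hence
$$I(L:mR)\le I(L:m|\lambda)\le h(m).$$
In the second, let $\lambda'$ denote the sources shared by $\ell$ and $m$. Then $I(L:R|m\lambda')=I(\lambda':R|m\lambda)=I(\lambda:\lambda')=0$, and hence
$$I(L:R|m)\le I(\lambda':R|m)\le I(\lambda':\lambda|m)\le h(m).$$
Thus $\Gamma(G)\subseteq\Delta(G)$.

With quantum or more general sources, d-separation among observed nodes still implies conditional independence [12]. Let $P$ be the observed distribution. Let $Q_t$ be the one obtained when the children of $m$ are given the fixed value $t$ in place of its outcome. Once the arrows leaving $m$ are removed, $L$ and $R$ are d-separated. For values $\alpha$ of $L$ and $\beta$ of $R$ we thus have
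$$P(\alpha,t,\beta)=Q_t(\alpha,t,\beta)\le Q_t(\alpha)Q_t(\beta).$$
Taking logarithms and using Gibbs' inequality gives $H(LmR)\ge H(L|m)+H(R|m)$. If $\ell$ is not a child of $m$, then $Q_t(\alpha)=P(\alpha)$, and $H(L|m)$ can be replaced by $H(L)$. These are the inequalities (4), so the entropy vector lies in $\Delta(G)$.

**The constraints are sufficient.** The cone $\Delta(G)$ is rational and polyhedral, so it is generated by integer vectors. Represent one by Lemma 3, and reduce modulo a prime $p$ large enough to preserve all ranks. Draw a uniform linear functional and give each node its restriction to that node's subspace. The entropy vector is $h\log p$. It remains to produce this distribution by a classical model on $G$.

We first remove the tails, one node at a time. Let $w$ be the last node of a tail and $v$ its neighbor. Let $G'$ be obtained by deleting $w$ and its sources. Note that a link can generate any joint distribution of its two ends.

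Suppose $v$ has a child. Then $w$ is independent of the other nodes given $v$, and the remaining subspaces have their rank function in $\Delta(G')$. Take a model for them by induction. Since $v$ is not mixed, either its link with $w$ is just $v\to w$, or $v$ has no parent in $G'$. In the first case, sample $w$ from $v$. In the second, generate $(v,w)$ first and then run the model on $G'$.

Suppose $v$ has no child. Let $V$ and $W$ be the subspaces of $v$ and $w$, and let $M$ be the span of all the others. Replace $V$ by $V+W$. Each d-separation of $G'$ holds in $G$ with $v$ replaced by $vw$, and (4) is unchanged. So the new rank function lies in $\Delta(G')$, and it has a model by induction. Generate $w$ independently and make it known to $v$ through their link. Let $v$ sample its output given the values of the functional on $W$ and on $(V+W)\cap M$. This gives the right distribution, because $W$ is independent of $M$, and $V+W$ is independent of $M$ given their intersection.

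Only the core remains. Cores with one or two nodes generate any distribution. In family (B) the two independences give the factorization $P(z)P(u)P(x|z,u)P(y|x,u)$. Where an arrow has been replaced by a source, the value of $z$ or $u$ is sampled at that source.

Three mutually linked nodes also generate any distribution. This is clear if one source feeds all three. Otherwise, since the core is not the triangle network, there is an arrow $1\to2$ such that $1$ has no observed parent. Node $3$ learns the value of $1$ through their link. The link between $2$ and $3$ then generates their conditional distribution. If this link is a source, it carries one sample for each value of $1$.

Finally, let the core be a path $\ell,m,r$. If $m$ is not mixed between $\ell$ and $r$, remove $r$ as a tail. Otherwise, up to exchanging $\ell$ and $r$, we are in the situation of (4).

By the classification of triples of subspaces [16], the arrangement is a direct sum of blocks of two kinds. A block $[S]$ gives one common symbol to the nodes in $S$. The parity block gives three symbols, any two of which are independent and determine the third. Let $n_S$ count the blocks $[S]$. The two cases of (4) read
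$$n_{\ell r}\le n_m+n_{mr},\qquad n_{\ell r}\le n_m+n_{mr}+n_{\ell m}+n_{\ell mr}.$$
Each block $[S]$ other than $[\ell r]$ is generated by copying. For the others, let $\ell$ and $m$ share a uniform symbol $s$, let $m$ and $r$ share an independent one $s'$, and let $m$ output $s+s'$. Outputs $s$ at $\ell$ and $s'$ at $r$ give the parity block. Alternatively, $r$ recovers $s$, and each child of $m$ may also copy $s+s'$. This gives $[\ell r]$ together with any one block counted on the right of the relevant inequality. All blocks can therefore be generated. ∎

### E. Small obstructions

The Vámos polymatroid (see [17]) has elements $a,b,c,d$ of rank $2$. All pairs have rank $3$, except that $h(cd)=4$, and all larger sets have rank $4$. Thus $c$ and $d$ are independent and determine everything, and $\mathcal Z(a,b,c,d)=-1$.

Call a structure *Vámos* if its cone $\Gamma$ contains a vector with $\mathcal Z<0$, for some distinct observed nodes and some set $W$ of other observed nodes.

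A structure that contains a Vámos pattern is Vámos. To see this, let unused nodes hold nothing, and note that extra parents cannot increase the sum in (2). For the same reason, one source may play the role of several sources of the pattern. We will also use the following rule.

**(S)** If an observed node has no parent in a pattern, any set of its outgoing arrows may be replaced by one source feeding it and the corresponding children. The source simply holds what that node holds.

**Lemma 4.** *The patterns P1–P6 below are Vámos, and so is*
$$\mathrm{P7}:\qquad z\to x\to y,\qquad x\leftrightarrow u\leftrightarrow y .$$

| | Pattern | What the nodes hold | Sum in (2) | Arguments of $\mathcal Z$ |
|---|---|---|---|---|
| P1 | $z\to x\to y\to u$, $x\leftrightarrow u$ | $z$: $c$; source: $k$; $x$: $a,\ c\oplus k$; $y$: $d,\ c\oplus k$; $u$: $b$ | 6 | $x,u,z,y$ |
| P2 | $J$, with $u\to w$ or $w\to u$ | $z$: $c$; $w$: $d$; $u$: $d,\ k$; $x$: $a,\ c\oplus k$; $y$: $b$ | 6 | $x,y,z,w$ |
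| P3 | $J$, with $y\to w$ | $z$: $a$; $u$: $k$; $x$: $c,\ d\oplus k$; $y$: $b,\ d\oplus k$; $w$: $d\oplus k$ | 6 | $z,y,x,u$ given $w$ |
| P4 | $J$, with $w\to y$ | $z$: $a$; $u$: $k$; $w$: $k'$; $x$: $c,\ d\oplus k$; $y$: $d\oplus k,\ b\oplus k'$ | 8 | $z,w,x,u$ given $y$ |
| P5 | $z\to x\leftrightarrow u\leftarrow w$, $x\to y\leftarrow u$ | source: $abcd$; $z$: $k$; $w$: $k'$; $x$: $c,\ a\oplus k$; $u$: $d,\ b\oplus k'$; $y$: $a\oplus k,\ b\oplus k'$ | 8 | $z,w,x,u$ given $y$ |
| P6 | $z\to x$, $z\to u$, $z\to y$, $x\leftrightarrow u\leftrightarrow y$ | $z$: $a$; $u$: $b$; $x$: $c$; $y$: $d$; the sources of $x$ and $y$: generic elements of rank one in $ac$ and $ad$ | 4 | $z,u,x,y$ |

*Proof.* Every node with parents is determined by them, with three kinds of exception. In P1, $x$ and $y$ contribute $1$ each. In P2 with $w\to u$, the node $u$ contributes $2$. In P3 and P4, $x$ contributes $2$. This gives the listed sums, which equal the total ranks.

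In P1 the cipher adds an independent symbol shared by the first and fourth arguments of $\mathcal Z$. In P2 it adds one private to the first argument. Neither changes $\mathcal Z$. In P3–P5, conditioning on the ciphers identifies each key with its letter. Hence $\mathcal Z=-1$ in all six cases.

For P7, let $\lambda$ feed $x,u$ and let $\lambda'$ feed $u,y$. Define two representable polymatroids by spanning vectors, with different letters linearly independent:

$$
\begin{aligned}
h:&\quad z=(g,\gamma),\quad x=(g,\alpha,\pi),\quad y=(g,\beta),\quad \lambda=(\alpha+\gamma,\pi),\quad \lambda'=(\beta+\pi);\\
h':&\quad z=(s,t),\quad x=(s,\pi),\quad y=(t),\quad \lambda=\lambda'=(t+\pi).
\end{aligned}
$$

The values of $h-h'$ on the union of a row label and a column label are as follows.

| | $\emptyset$ | $x$ | $y$ | $z$ | $xy$ | $xz$ | $yz$ | $xyz$ |
|---|---|---|---|---|---|---|---|---|
| $\emptyset$ | 0 | 1 | 1 | 0 | 1 | 1 | 1 | 2 |
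| $\lambda$ | 1 | 1 | 2 | 1 | 2 | 1 | 2 | 2 |
| $\lambda'$ | 0 | 1 | 1 | 0 | 1 | 2 | 1 | 2 |
| $\lambda\lambda'$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

This function is nondecreasing, so we can adjoin $u$ with $h(u)=2$ and $h(\cdot|u)=h'$. Each of $x,y,u$ is determined by its parents, and $h(z)+h(\lambda)+h(\lambda')=5$ is the total rank. In $\mathcal Z(x,y,z,u)$ we have $I(x:y)=1$, and the other five informations vanish. ∎

### F. Trees, rings and cycles

**Lemma 5.** *If the skeleton contains a tree with four leaves, the structure is Vámos.*

*Proof.* Such a tree contains a star with four leaves, or a path with two leaves attached at each end. Call the center of the star, or this path, the spine. For each link keep its arrow if it has one, and otherwise keep a source. By (S), a source at a leaf can be treated as an arrow from that leaf. The other sources are counted as spine nodes.

Choose a spine node $o$ with no parent on the spine. Label the leaves $a,b,c,d$. If $o$ has at most two parents, give them labels from $\{c,d\}$.

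Follow the path from $o$ to each leaf, carrying a *token* that is initially the label of the leaf. Encrypt the token at each node where two arrows of this path meet head to head. Encrypt it also at $o$ if $o$ has at least three parents and the leaf is one of them. Encrypting means that the node records the cipher of the token under a fresh key, and the key becomes the token.

A node that records no cipher holds the tokens of the paths through it. A node that records ciphers is observed and has at most one child, which must be a leaf. Indeed, it is either the center of a star with at least three parents, or it has two parents, one of them toward $o$, and at most three neighbors.

If such a node has no child, it holds only its ciphers and is put in $W$. If it has a child, it holds its ciphers and the child's token. In that case the child holds only these ciphers and is put in $W$, and the node replaces the child as an argument of $\mathcal Z$.

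The four letters contribute at most $4$ to the sum in (2), at $o$ and its parents. Each key travels along a segment with no head-to-head meeting. It contributes $2$ at the top of that segment and is copied from a parent elsewhere. Ciphers recorded away from $o$ are determined by the parents. So the sum is at most $4$ plus twice the number of keys, which is the total rank.

The set $W$ holds exactly the ciphers, which are jointly independent of $abcd$. Given $W$, each final token is equivalent to its letter. Hence $\mathcal Z=-1$. ∎

**Lemma 6.** *In a ring $X_1,\dots,X_k$, put $W=X_4\cdots X_k$. The inequality $\mathcal T(X_1,X_2,X_3|W)\ge0$ holds for all classical models and fails for some Markov polymatroid.*

For $k=3$, this use of the Zhang–Yeung inequality is due to [8].

*Proof.* Let $d$ be the source of $X_1$ and $X_2$. By d-separation, $I(X_1:X_2|dW)=I(X_3:d|W)=0$. Thus $\mathcal T=\mathcal Z\ge0$ in every classical model.

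Let $X_j$ have sources $s_{j-1}$ and $s_j$, with indices modulo $k$. Take the product of the following binary models.

- For each $i$, set $s_{i-1}=s_i=0$, let the other sources be uniform, and put $X_j=s_{j-1}+s_j$ for all $j$.
- Take $k-2$ copies of the model in which all sources are uniform, $X_1=0$, and $X_j=s_{j-1}+s_j$ for $j\ne1$.

For $T\subseteq O$, the quantity $\sum_{v\in T}h(v)-h(T)$ is $0$ if $|T|\le k-2$, is $1$ if $|T|=k-1$, and is $k$ if $T=O$. Hence $I(X_i:X_j|O\setminus X_iX_j)=k-2$ for $i\ne j$. The models of the second kind ensure that $I(s_i:s_j|O)\ge k-2$.

The polymatroid axioms are generated by $I(v:w|T)\ge0$ and $h(N)\ge h(N\setminus v)$, for single nodes $v,w$. Among these, $h(O)$ has a negative coefficient only in the two families just computed. We may therefore increase the single value $h(O)$ by $k-2$.

This value does not occur in (2), so the result is Markov. In it, the three positive terms of $\mathcal T$ vanish, while $I(X_1:X_2|W)=1$. ∎

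A *marginal* of $G$ is obtained by hiding some observed nodes and passing to the normal form. The marginal on $S$ is a ring exactly when no node of $S$ is an ancestor of another, and the subsets of $S$ of size at least two with a common ancestor are the consecutive pairs of a cyclic order.

Call $G$ *obstructed* if it is Vámos or has a ring marginal. An obstructed structure satisfies the conclusion of Theorem 3. A structure with an obstructed marginal is itself obstructed.

**Lemma 7.** *If the skeleton has a cycle with at least four nodes, the structure is obstructed.*

*Proof.* Hiding nodes preserves the links among the others. By induction on $|O|$, we may thus assume that every such cycle passes through all observed nodes. Fix one. Either it has no chord or it has exactly four nodes.

Call a node a *collider* if it has no arrow to either of its neighbors on the cycle. By acyclicity there is at least one. For each link of the cycle keep its arrow, or a source if there is no arrow. Removing the colliders leaves segments, each with one top from which all its arrows point away.

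*One collider.* Let the observed nodes of the segment hold $c,\dots,c,a,d,\dots,d$ in order, and let the collider hold $b$. A source holds what its children in the segment hold. Wherever the top is, the sum in (2) is $4$, so the structure is Vámos.

*Two colliders.* If both segments contain observed nodes, let one segment hold $c$ and the other $d$, and let the colliders hold $a$ and $b$.

Otherwise one segment is a single source $\lambda$. Let the observed nodes of the other hold $a,\dots,a,b,\dots,b$, with its sources treated as before. The colliders at its $a$ end and $b$ end hold $c$ and $d$, respectively. Let $h'$ be the polymatroid equal to $2$ on the nonempty subsets of $ac$ and of $bd$, and to $3$ on all other nonempty sets. The difference $h-h'$ is $1$ on $ac$, $bd$, $cd$ and all sets of size at least three, and $0$ elsewhere. So we can adjoin $\lambda$ with rank one and quotient $h'$. Then $a\lambda$ determines $c$ and $b\lambda$ determines $d$. In both cases the sum in (2) is $4$.

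*At least three colliders, and no chord.* The colliders have no children. Every other node, including every source, can be an ancestor only of the two colliders between which it lies. The top of each segment is an ancestor of both. The marginal on the colliders is therefore a ring.

*At least three colliders, four nodes, and a chord.* Suppose first that a collider $x$ has an arrow to the opposite node $y$. One of the remaining nodes, $u$, is a collider. Then $x\leftrightarrow u$, and either $y\to u$ or $y\leftrightarrow u$. The fourth node sends an arrowhead to $x$, and we obtain P1 or P7.

Otherwise the colliders have no children. Number the nodes cyclically so that $2,3,4$ are colliders and $2,4$ have a common ancestor. This is possible by letting $1$ be the noncollider if there is one, and letting the chord join $2$ and $4$ if there is none.

If $2,3,4$ have no common ancestor, their marginal is a ring. If node $1$, or a source feeding it, is a common ancestor, then (S) gives P6.

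In the remaining case a source feeds $2,3,4$ directly. If $1$ is a collider and no source feeds all of $1,2,4$, the marginal on these three nodes is a ring. Otherwise, by (S), the structure contains the pattern in which both $1$ and $3$ are parents of both $2$ and $4$. This is a cycle with two colliders. ∎

### G. Proof of Theorem 3

Let $G$ be connected and not obstructed. We show that it is tame.

**Relaying.** Suppose that $u\to v$, that $u$ and $v$ share a source $\lambda$, and that $p$ is a parent of $u$ but not of $v$. Then $u$ can pass $p$ to $v$ in encrypted form, an idea used for distributions in [18].

Precisely, take a Markov polymatroid for the graph with the arrow $p\to v$ added. Give $\lambda$ a fresh key $k$ and give $u$ the cipher $p\oplus k$. The parents of $v$ in $G$ now determine $p$. The total rank increases by $h(p)$, and the sum in (2), now taken for $G$, increases by at most $h(p)$. So the new polymatroid is Markov for $G$. On the observed nodes we have only added private rank to $u$, which does not change $\mathcal Z$.

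Add such arrows until none is missing, and call the result $G^+$. If $G^+$ were Vámos, so would be $G$. The two graphs have the same ancestor relation, and hence the same ring marginals. Thus $G^+$ is not obstructed.

**The skeleton.** By Lemmas 5 and 7, the skeleton of $G^+$ contains no tree with four leaves and no cycle with four or more nodes. If it is a tree, it is a path or has exactly three branches.

Otherwise it contains a triangle. Deleting the three edges of the triangle separates its corners, since there is no longer cycle. The component of each corner is a path starting at that corner: a first branching, together with the other two corners, would give a tree with four leaves.

Choose the core as follows.

- If there is a triangle, take the triangle.
- For a path, take an end node.
- For a tree with three branches, take the branch node and two of its neighbors. Choose them so that the third neighbor is a child of the branch node in $G$, if it has any child.

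The rest consists of tails. Their links are bridges, so they are also links of the connected structure $G$.

**Mixed nodes.** Let $v$ be a mixed node of one of these tails in $G$. We claim that it shares no source with any of its children, even in $G^+$. Otherwise, relaying an arrowhead from the side opposite to that child would link two nodes on different sides of $v$.

Consequently the children of $v$ send it no arrowheads, and $v$ has three distinct neighbors. Moreover, its next node on the tail sends it an arrowhead and so is not its child. Our choice of core then rules out the branch node. Hence $v$ is a corner of the triangle.

If there is no mixed node, $G$ belongs to family (A). Its core cannot be the triangle network, since that would be a ring marginal.

Otherwise let $x$ be a mixed corner and $z$ the next node on its tail. One of the other corners, $y$, is a child of $x$ and shares no source with it. Both $z$ and the last corner $u$ send arrowheads to $x$ and are not its children.

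The link between $u$ and $y$ is already present in $G$. Indeed, relaying creates links only between neighbors of a node that shares a source with a child, and the only common neighbor of $u$ and $y$ is $x$.

If $y\to u$, acyclicity forces $x\leftrightarrow u$, which gives P1. If $x\leftrightarrow u\leftrightarrow y$, we have P7. Therefore $z,x,y,u$ form a core of family (B).

A tail at $y$ would give P3 or P4, by (S). Suppose there is a tail at $u$, with first node $w$. If $u\to w$, or if both $u\to x$ and $u\to y$ are present, we obtain P2. Otherwise $w$ sends an arrowhead to $u$, and exactly one of these two arrows has been replaced by a source. If it is $u\to x$, we obtain P5. If it is $u\to y$, then $w\to u\to x\to y$ with $u\leftrightarrow y$ is P1.

So the only tail is the one through $z$. Its nodes from $z$ onward have at most two neighbors, and hence are not mixed. Thus $G$ belongs to family (B). ∎
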